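# Generalized Weighted Model Counting for CNFs: A Local Lemma for Bounded-Degree Models with Linear Relaxation Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized weighted model counting (GWMC) asks for the total weight of the valuations that satisfy a formula, where the weights may come from a graphical model. We prove a counting and sampling Lovász local lemma for this problem. Suppose that the model has $n$ variables and bounded degree, and that its Gibbs sampler has relaxation time $O(n)$ under all evidence. Consider a conjunction of constraints, each violated with probability at most $p$ whatever the values outside its scope, and each overlapping or adjacent to at most $D$ others. If $p(D+1)^2$ is below a constant determined by the degree and the relaxation constant, we obtain an FPRAS and a polynomial-time approximate sampler. The exponent 2 is optimal unless NP = RP. To our knowledge it was previously attained only for independent variables.

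For tree networks with symmetric noise, we also show that GWMC for sufficiently wide bounded-occurrence CNFs has a computational threshold exactly at the Kesten–Stigum bound, unless NP = RP.

## Introduction

A combinatorial prediction market sells securities that pay when a logical formula comes true. If a Bayesian network describes the prices of outcomes, then pricing a security means computing the probability of its formula in that network. Xia (2012) formulated this task as GWMC. Extending the algorithm of Karp, Luby, and Madras (1989), he showed that an inference oracle suffices to approximate the price of any DNF. He left the design of algorithms for CNFs open.

Some restriction on the CNF is unavoidable, since a relative approximation decides satisfiability. For independent variables, the best understood restriction comes from the Lovász local lemma: each constraint should rarely fail and should interact with few others. In a Bayesian network, however, even distant clauses are correlated. Rewriting the network in terms of independent noise variables does not help, because in a tree every clause may then depend on the noise at the root.

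Our main result (Theorem 1) is a counting and sampling local lemma for such dependent weights, at the optimal scale $pD^2\lesssim 1$. It applies to every bounded-degree graphical model whose Gibbs sampler has linear relaxation time under all evidence. The model may contain zero weights. The constraints may be arbitrary circuits of any arity, and $D$ may grow with the input.

The proof rests on a property of Moser's algorithm, which finds a solution by resampling violated constraints. Its output is biased in general. We construct an input distribution for which its output is *exactly* the model conditioned on the formula. This input distribution has the same support as the model, and we show that the Gibbs sampler can draw from it efficiently.

Tractable inference cannot replace the hypothesis on the Gibbs sampler. Consider forests with at most $a$ children per node and symmetric noise of correlation at most $\theta$ on each edge. Belief propagation gives an FPRAS for DNFs at every $\theta$. For wide bounded-occurrence CNFs, we obtain an FPRAS when $a\theta^2<1$, and show that there is none when $a\theta^2\ge1$ unless NP = RP (Theorem 2).

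**Related Work.** Existence of solutions in our setting follows from the lopsided local lemma (Erdős and Spencer 1991). Counting and sampling versions for independent variables were developed by Moitra (2019), Guo, Jerrum, and Liu (2019), Wang and Yin (2024), and others. The closest result is due to Liu et al. (2026), who reach $4ep(D+1)^2\le1$ by an expansion over 2-trees. See also Achlioptas (2026) and Jain, Mizgerd, and Pham (2026). That expansion uses the independence of constraints with disjoint scopes, which fails here. The scale $pD^2\lesssim1$ is necessary already for uniform weights, unless NP = RP (Bezáková et al. 2019; Liu et al. 2026, Appendix A).

Several of our tools are borrowed.

- The repair procedure is Moser's (2009). Its analysis for general measures is related to those of Achlioptas, Iliopoulos, and Kolmogorov (2019) and Harvey and Vondrák (2020).
- Lemma 2 uses Dobrushin's (1996) recursion for polymer models, with a branching estimator similar to that of Liu et al.
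- Lemma 3 combines block factorization (Blanca et al. 2022) with the detectability argument of Anshu, Arad, and Vidick (2016).
- The mixture step in Lemma 4 follows the method of localization schemes (Chen and Eldan 2022; Chen et al. 2026).
- The hardness proof follows the phase-gadget approach of Sly (2010) and Galanis, Kalavasis, and Kandiros (2024). Berger et al. (2005) identified the Kesten–Stigum bound as the threshold for linear relaxation time on regular trees.

**Comments on Significance and Limitations.** Theorem 1 does not need the weights to be near a product distribution. Nor does it need the influence of distant evidence to vanish: on trees it covers $1/a<\theta<1/\sqrt a$, where that influence persists. It allows hard clauses, with exponentially many (in the clause width) on each variable.

On the other hand, $p$ is a worst-case conditional probability, which can greatly exceed the unconditional one. The constants are poor, and we make no claim about practical running times.

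## Preliminaries

### Graphical Models

There are $n$ variables with explicitly listed finite domains. A *model of degree $\Delta$* is a weight function $w$ given as a product of nonnegative rational tables, each supported on a clique of a graph of maximum degree at most $\Delta$. For a Bayesian network, the graph is the moral graph. One valuation of positive weight is supplied with the input.

Write $W=\sum_xw(x)$ and $\pi=w/W$, and let $\Omega$ be the support of $\pi$. The GWMC problem is to compute $W(F)=W\pi(F)$ for a formula $F$. A *pinning* of a distribution is its conditional distribution given positive-probability values for some, possibly empty, set of variables.

An *FPRAS* returns a $(1\pm\epsilon)$-approximation with probability at least $3/4$, in time polynomial in the input size and $1/\epsilon$.

### The Gibbs Sampler

The Gibbs sampler for a distribution $\nu$ repeatedly resamples a uniformly chosen variable given the others. Put

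$$\mathcal E_\nu(f)=\sum_i \mathbb E_\nu\operatorname{Var}_\nu(f\mid x_{-i}).$$

By the law of total variance, $\mathcal E_\nu(f)$ is concave in $\nu$. The inequality

$$\operatorname{Var}_\nu f\le K\,\mathcal E_\nu(f)\quad\text{for all }f \tag{1}$$

says that the relaxation time is at most $Kn$. The sampler is then within total variation distance $\xi$ of $\nu$ after $O(Kn\log(1/(\xi\nu_{\min})))$ steps, where $\nu_{\min}$ is the least positive probability. Note that $\log(1/\pi_{\min})$ is polynomial in the input size.

## Generalized Weighted Model Counting in the Local Lemma Regime

**Definition 1** *A model is* $K$-relaxed *if every pinning of $\pi$ satisfies (1).*

Let $F=C_1\wedge\dots\wedge C_m$, where $C_c$ is a Boolean-valued circuit on a nonempty set $V_c$ of variables, called its *scope*.

**Definition 2** *Two constraints are* adjacent *if their scopes intersect or are joined by an edge of the model. The formula $F$ is* $(p,D)$-sparse *if each constraint is adjacent to at most $D$ others, and*

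$$\pi(C_c\text{ is violated}\mid x_{[n]\setminus V_c})\le p\qquad\text{for all }c\text{ and all }x\in\Omega.$$

Distances between constraints refer to this adjacency. A ball of radius 2 contains at most $Q=(D+1)^2$ constraints.

**Example 1** *Ordinary weighted model counting has independent variables, so it is $1$-relaxed, and $p$ and $D$ are the usual local lemma parameters. On bounded-degree graphs, uniform matchings and the hard-core model strictly inside its uniqueness region are $O(1)$-relaxed (Chen, Liu, and Vigoda 2021).*

**Example 2** *Suppose a market using the logarithmic market scoring rule, with prior $\pi$ and unit liquidity, has sold $b_c\ge0$ shares of each security $C_c$. Add independent Boolean variables $y_c$, true with probability $e^{-b_c}$ (assumed rational). The market's cost function is*

$$\log\mathbb E_\pi e^{\sum_c b_cC_c}=\sum_cb_c+\log\Pr\Big[\bigwedge_c(C_c\vee y_c)\Big].$$

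*The new instance has the same bounds $K\ge1$, $\Delta$, $p$ and $D$. Under the hypotheses of Theorem 1, the cost can therefore be approximated to additive error $\epsilon$, however large the positions are.*

## The Meta Algorithm

Fix $K,\Delta\ge1$. Throughout this section, the model is $K$-relaxed and has degree $\Delta$, and $F$ is $(p,D)$-sparse with

$$2^{17}K^2\Delta^7\,p\,(D+1)^2\le1. \tag{2}$$

We may take $D<m$. Since $p$ is only an upper bound, we increase it until (2) is an equality. Then $1/p=O(m^2)$ and $pQ\le1/80$.

Let $P_c$ be the Markov kernel on $\Omega$ that resamples $V_c$ from $\pi$ given the other variables. It is reversible with respect to $\pi$, and the law of the new values depends only on the neighbors of $V_c$.

```
Procedure Fix(s, c)
1  Update the current valuation by P_c.
2  While some C_j with j ≤ s and dist(j, c) ≤ 1 is violated,
     call Fix(s, j) for the least such j.
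```

*Stage $s$* calls Fix$(s,s)$ if $C_s$ is violated, and otherwise does nothing. To find the right input distribution, we run these stages backwards.

A *record* $T$ is a finite rooted tree labelled by constraints, with three properties: a child's label is within distance 1 of its parent's, siblings have distinct labels, and no label exceeds the root label $s$. Let $c_1=s,c_2,\dots,c_t$ be the labels in depth-first preorder, with siblings visited in increasing order. Counting shapes and labels, there are at most $(4(D+1))^{t-1}$ records with $t$ nodes and a given root label.

A sequence $y_0,\dots,y_t$ in $\Omega$ *follows* $T$ if both of the following hold.

1. The valuation $y_0$ violates $C_s$ and satisfies every $C_j$ with $j<s$ that is within distance 1 of a label of $T$.
2. If Fix$(s,s)$ starts at $y_0$ and its updates return $y_1,\dots,y_t$, then it makes exactly the calls of $T$, in the above order, and halts.

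These conditions involve only constraints within distance 1 of the labels. They imply that $y_{\ell-1}$ violates $C_{c_\ell}$ for every $\ell$, and that $y_t$ satisfies $C_s$.

For $y\in\Omega$, set $y_t=y$ and draw $y_{\ell-1}\sim P_{c_\ell}(y_\ell,\cdot)$ for $\ell=t,\dots,1$. Define

$$(A_Tf)(y)=\mathbb E\big[\mathbf 1\{y_0,\dots,y_t\text{ follows }T\}\,f(y_0)\big].$$

Each backward step must produce a violation, so $\|A_Tf\|_\infty\le p^t\|f\|_\infty$. Hence the sum $A_s$ of $A_T$ over all records with root label $s$ converges absolutely. Put

$$G=(I-A_1)(I-A_2)\cdots(I-A_m)\mathbf 1. \tag{3}$$

Lemma 2 will show that $G>0$ and give an estimator for $H=\log G$. Let $\pi_\beta\propto\pi e^{\beta H}$ for $0\le\beta\le1$.

```
Algorithm 1
To count:
1  Estimate W using the Gibbs sampler for pinnings of π.
2  For j = 0, ..., m-1, estimate the mean of exp(H/m)
     using the Gibbs sampler for π_{j/m}.
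3  Return the product of these m+1 estimates.
To sample:
4  Draw x using the Gibbs sampler for π_1.
5  Run stages 1, ..., m from x and return the result.
```

**Theorem 1** *Fix $K,\Delta\ge1$. For $K$-relaxed models of degree $\Delta$ and $(p,D)$-sparse formulas satisfying (2), we have $W(F)>0$, and Algorithm 1 is an FPRAS for $W(F)$. It also samples from $\pi(\cdot\mid F)$ within total variation distance $\epsilon$, in time polynomial in the input size and $1/\epsilon$.*

We first show that $G$ cancels the bias of the repairs. We then show that $H$ is a sum of small local terms, and that such terms preserve the relaxation time up to a factor of 2.

### Repair Without Bias

**Lemma 1** *A stage started at $x\in\Omega$ makes at least $t$ updates with probability at most $2^{-t}/\pi(x)$. Stages $1,\dots,m$ carry the possibly signed measure $\pi G$ to $\pi\mathbf 1_F$. In particular, $\mathbb E_\pi G=\pi(F)$.*

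**Proof of Lemma 1:** Consider a completed call to Fix$(s,c)$ and a constraint $j\le s$. If no update during the call has a label within distance 1 of $j$, then the status of $C_j$ is unchanged. Otherwise, consider the last such update. The status of $C_j$ is constant afterwards, and $C_j$ is satisfied when the call making that update returns.

Thus a completed call satisfies $C_c$ and creates no new violation among $C_1,\dots,C_s$. It follows that the children of each call have increasing labels, so the first $t$ calls of a stage form a record.

Reversibility gives

$$\pi(y_0)\prod_{\ell=1}^tP_{c_\ell}(y_{\ell-1},y_\ell)=\pi(y_t)\prod_{\ell=1}^tP_{c_\ell}(y_\ell,y_{\ell-1}). \tag{4}$$

Summed over sequences in which every $y_{\ell-1}$ violates $C_{c_\ell}$, the right side is at most $p^t$. A stage started from $\pi$ therefore makes at least $t$ updates with probability at most $(4(D+1))^{t-1}p^t\le2^{-t}$. This proves the first claim, and shows that stages halt almost surely.

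Let $\Omega_s\subseteq\Omega$ consist of the valuations satisfying $C_1,\dots,C_s$. The kernel $R_s$ of stage $s$ maps $\Omega_{s-1}$ into $\Omega_s$. Conversely, a sequence of positive probability that follows a record with root label $s$ and ends in $\Omega_s$ starts in $\Omega_{s-1}\setminus\Omega_s$. Indeed, condition 1 covers the nearby constraints, and the others never change. So (4) yields, for $y\in\Omega_s$,

$$\pi(y)(A_sf)(y)=\sum_{x\in\Omega_{s-1}\setminus\Omega_s}\pi(x)f(x)R_s(x,y). \tag{5}$$

Set $G_m=\mathbf 1$ and $G_{s-1}=G_s-A_sG_s$, so that $G_0=G$. If $x$ violates $C_s$, then $(A_sG_s)(x)=0$ and hence $G_{s-1}(x)=G_s(x)$. Apply stage $s$ to the measure $\pi G_{s-1}$ restricted to $\Omega_{s-1}$. By (5), the resulting mass at $y\in\Omega_s$ is

$$\pi(y)G_{s-1}(y)+\pi(y)(A_sG_s)(y)=\pi(y)G_s(y).$$

Induction on $s$ proves the second claim. The third follows because stages preserve total mass. □

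### Evaluating the Correction

**Lemma 2** *We have $G>0$ and $|H|\le m$ on $\Omega$. Moreover, $H=\sum_{S\subseteq[n]}H_S$, where $H_S$ depends only on $x_S$ and*

$$\sum_{S\ni i}\|H_S\|_\infty\le120\,\Delta pQ\qquad\text{for every variable }i. \tag{6}$$

*Given $x$, an unbiased estimator of $H(x)$ with second moment at most $m^2$ can be computed in expected polynomial time using samples from the kernels $P_c$.*

**Proof of Lemma 2:** *Step 1: factorization.* Say that a label $c$ *reads* the variables adjacent to $V_c$ and the scopes of all constraints within distance 1 of $c$. The experiment defining $A_T$ uses only variables read by its labels, and changes only their scopes. If two labels are at distance at least 3, neither changes a variable that the other reads.

A *polymer* $\gamma$ is a nonempty set of records with distinct root labels that is connected under the relation "having labels within distance 2." Its size $|\gamma|$ is its total number of nodes. We write $c\in\gamma$ if $c$ is one of its labels. If its records are $T_1,\dots,T_r$ in increasing order of root label, put

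$$z_\gamma=(-1)^rA_{T_1}\cdots A_{T_r}\mathbf 1,\qquad\text{so that}\quad\|z_\gamma\|_\infty\le p^{|\gamma|}.$$

Two polymers are *compatible* if their label sets are at distance at least 3. Expand (3) and group the records of each term into polymers. For a fixed starting valuation, the experiments of compatible polymers are independent. Hence $G=\Xi_{[m]}$, where $\Xi_U$ is the sum of $\prod z_\gamma$ over all sets of pairwise compatible polymers with labels in $U$. These sums converge absolutely.

*Step 2: drawing a polymer.* Let $c\in\gamma$ and $|\gamma|=t$. Join the records of $\gamma$ into one tree by extra edges between labels within distance 2, and root this tree at a node labelled $c$. We can recover $\gamma$ from $c$ and the following code:

- $2(t-1)$ bits for the shape of the tree;
- one index in $[Q]$ per edge, giving the child's label from the parent's;
- one bit per edge, marking the extra edges;
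- one bit per node, marking the original roots.

There are $2(16Q)^{t-1}$ such strings. Siblings and roots have distinct labels, so the nodes of a polymer have a canonical order. We can therefore choose one canonical code for each pair $(\gamma,c)$ in polynomial time.

Procedure Draw$(c)$ chooses $t\ge1$ with probability $2^{-t}$, and then a uniform string of size $t$. It returns $\gamma$ if the string is the canonical code of $(\gamma,c)$, and fails otherwise. It returns each $\gamma\ni c$ with probability $u_\gamma=\frac14(32Q)^{1-|\gamma|}$, which does not depend on $c$. Moreover,

$$\sum_{\gamma\ni c}|\gamma|\,u_\gamma\le\sum_{t\ge1}t2^{-t}=2. \tag{7}$$

*Step 3: recursion.* For $c\notin U$, let $r(c,U)=\Xi_{U\cup\{c\}}/\Xi_U-1$. Let $N(\gamma)$ be the set of constraints within distance 2 of $\gamma$, so that $|N(\gamma)|\le Q|\gamma|$. Separate the polymer containing $c$, and write $\Xi_{U\setminus N(\gamma)}/\Xi_U$ as a telescoping product. This gives

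$$r(c,U)=\sum_{\gamma}z_\gamma\prod_{j\in U\cap N(\gamma)}\frac1{1+r(j,U_j)}, \tag{8}$$

where $U_j=U\setminus\{j'\in N(\gamma):j'\ge j\}$. The sum is over polymers $\gamma\ni c$ with labels in $U\cup\{c\}$.

Let $\alpha=1/(8Q)$. Procedure Est$(c,U)$ returns a random function of $x$, as follows. It calls Draw$(c)$ and returns 0 unless it obtains a polymer $\gamma$ occurring in (8). For each $j\in U\cap N(\gamma)$, it independently draws $n_j\ge0$ with probability $(1-\alpha)\alpha^{n_j}$, and makes $n_j$ independent calls Est$(j,U_j)$ with outputs $e_{j,1},\dots,e_{j,n_j}$. It returns

$$\frac{z_\gamma}{u_\gamma}\prod_j\left(\frac1{1-\alpha}\prod_{\ell=1}^{n_j}\frac{-e_{j,\ell}}{\alpha}\right).$$

None of these choices depends on $x$. The output is a scalar $\kappa$ times a product of functions $z_\gamma$. Call $|\kappa|\prod(2p)^{|\gamma|}$ its *magnitude*. The magnitude bounds the supremum norm.

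We claim that $\Xi_U>0$, that the magnitude is at most $10p$, and that the mean is $r(c,U)$. We use induction on $|U|$. Positivity follows from $\Xi_\emptyset=1$ and the bound $|r|\le10p<1$ for smaller sets. This also justifies (8). Since $10p\le\alpha$ and $(1-\alpha)^{-Q}\le8/7$, the magnitude for $|\gamma|=t$ is at most

$$4(32Q)^{t-1}(16p/7)^t=\frac{64p}7\left(\frac{512pQ}7\right)^{t-1}\le10p.$$

The $j$th factor has mean $\sum_{\ell\ge0}(-r(j,U_j))^\ell$, so (8) gives the claimed mean.

Thus $G>0$ and $H=\sum_c\log(1+r(c,[c-1]))$. For each $c$, draw $\ell\ge1$ with probability $2^{-\ell}$, and obtain independent outputs $e_1,\dots,e_\ell$ of Est$(c,[c-1])$. Put

$$h_c=-\frac1\ell\prod_{v=1}^{\ell}(-2e_v).$$

The series for the logarithm gives $H=\sum_c\mathbb Eh_c$. Each $h_c$ has magnitude at most $20p\le1$, so $|H|\le m$.

*Step 4: locality.* Let $M_j$ be the expected number of calls Est$(j,\cdot)$ made in generating $h_1,\dots,h_m$. It is finite, since the recursion has depth at most $m$. Put $M=\max_jM_j$. By (7) and $\alpha/(1-\alpha)\le1/(7Q)$,

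$$M_j\le2+\frac{M}{7Q}\sum_{\gamma:\,j\in N(\gamma)}|\gamma|u_\gamma\le2+\frac{2M}7.$$

Hence $M<3$. By (7) again, the expected number of drawn polymers containing a given label is at most 6.

A variable $i$ is read by at most $\Delta Q$ labels. Indeed, if $i\in V_j$ for some $j$, then all these labels are within distance 2 of $j$. Otherwise their scopes contain a neighbor of $i$, and there are at most $\Delta(D+1)$ such scopes.

Let $S_c$ be the set of variables read by the polymers drawn for $h_c$. Define $H_S=\sum_c\mathbb E[h_c\mathbf 1\{S_c=S\}]$. Then

$$\sum_{S\ni i}\|H_S\|_\infty\le20p\sum_c\Pr[i\in S_c]\le20p\cdot6\Delta Q.$$

*Step 5: evaluation.* To estimate $z_\gamma(x)$, go through its $|\gamma|$ backward steps starting from $x$. At a step with label $c$, take $\lceil1/p\rceil$ independent samples from $P_c$. Multiply the current weight by the fraction that violate $C_c$, and continue from the first violating sample. Return 0 if there is none. At the end, multiply by the sign and by the indicators that the sequences follow their records.

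Given the number of violations, the first violating sample has the law of $P_c$ conditioned on violation. The estimate is therefore unbiased. Each fraction has conditional second moment at most $2p^2$, so the estimate has second moment at most $(2p)^{2|\gamma|}$.

Substitute independent estimates for the factors of $h_c$. By the magnitude bound, the result has second moment at most $(20p)^2\le1$. Summing over $c$ gives the estimator. It makes fewer than $3m$ calls to Est in expectation, each of expected polynomial cost. □

### Sampling from the Corrected Model

**Lemma 3** *Let $\rho_S\ge0$ satisfy $\sum_{S\ni i}\rho_S\le L$ for all $i$. Every pinning $\nu$ of $\pi$ satisfies*

$$\sum_S\rho_S\operatorname{Var}_\nu\big(\mathbb E_\nu[f\mid x_S]\big)\le\Lambda\operatorname{Var}_\nu f\quad\text{for all }f, \tag{9}$$

*with $\Lambda=256K^2\Delta^6L$.*

The bound does not depend on the sizes of the sets $S$. This is what preserves the exponent 2 in Theorem 1.

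**Proof of Lemma 3:** Work with mean-zero functions in $L^2(\nu)$. Let $E_i$ be conditional expectation given $x_{-i}$. These projections commute for nonadjacent variables. Partition the variables into independent sets $I_1,\dots,I_{\Delta+1}$ and number them class by class. Put $\Pi_j=\prod_{i\in I_j}E_i$.

Let $f_0=f$, $f_l=E_lf_{l-1}$ and $g=f_n$. The quantity $\|f_l-E_if_l\|$ vanishes at $l=i$. At a later step $l$, it does not increase if $l$ is not adjacent to $i$, and otherwise increases by at most $\|f_l-f_{l-1}\|$. By Cauchy–Schwarz and Pythagoras,

$$\mathcal E_\nu(g)\le\Delta^2\sum_l\|f_l-f_{l-1}\|^2=\Delta^2(\|f\|^2-\|g\|^2).$$

Applying (1) to $g$ gives

$$\|f\|^2\le(1+K\Delta^2)(\|f\|^2-\|g\|^2)\le4K\Delta^2\|f\|\,\|f-g\|.$$

Since $\|f-g\|\le\sum_j\|f-\Pi_jf\|$, some class $j$ satisfies $\|f-\Pi_jf\|\ge\|f\|/(8K\Delta^3)$.

Let $Y$ be a random set of variables, independent of $x$, with $\Pr[i\in Y]\le1/2$ for every $i$. Given the variables outside $I_j$, those in $I_j$ are independent. Let $f=\sum_{J\subseteq I_j}f_J$ be the resulting orthogonal (Efron–Stein) decomposition. Conditioning on more variables reduces the expected variance, so

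$$\mathbb E_Y\mathbb E_\nu\operatorname{Var}(f\mid x_Y)\ge\sum_{J\ne\emptyset}\Pr[J\not\subseteq Y]\,\|f_J\|^2\ge\frac{\|f-\Pi_jf\|^2}2\ge\frac{\|f\|^2}{128K^2\Delta^6}. \tag{10}$$

By scaling, assume $L=1/2$. The best constant in (9) is the top eigenvalue $\lambda$ of the self-adjoint operator $f\mapsto\sum_S\rho_S\mathbb E[f\mid x_S]$. Suppose $\lambda>0$, and let $f$ be an eigenfunction. Take independent Poisson variables $N_S$ with means $\rho_S$, and let $Y$ be the union of the sets with $N_S>0$. Then

$$\tilde f=\lambda^{-1}\sum_SN_S\,\mathbb E[f\mid x_S]$$

depends only on $x_Y$ and has mean $f$ over the $N_S$. Hence the left side of (10) is at most

$$\mathbb E\|f-\tilde f\|^2=\lambda^{-2}\sum_S\rho_S\|\mathbb E[f\mid x_S]\|^2=\|f\|^2/\lambda.$$

Therefore $\lambda\le128K^2\Delta^6$. □

**Lemma 4** *For every $\beta\in[0,1]$, the distribution $\pi_\beta$ satisfies (1) with constant $2K$.*

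**Proof of Lemma 4:** Put $\rho_S=2\|H_S\|_\infty$. Up to an additive constant, $\beta H$ equals $B=\sum_SB_S(x_S)$ with $0\le B_S\le\rho_S$. By (2), (6) and Lemma 3, all pinnings of $\pi$ satisfy (9) with $\Lambda=1/2$. An operator and its adjoint have the same norm, so (9) is equivalent to

$$\operatorname{Var}_\nu\Big(\sum_S\rho_Sg_S\Big)\le\Lambda\sum_S\rho_S\,\mathbb E_\nu g_S^2\quad\text{for all functions }g_S(x_S). \tag{11}$$

Let $\eta=1/N$ for a positive integer $N$, and let $\mu_j\propto\pi(1+\eta B)^j$. We show that for $j\le N$, every pinning of $\mu_j$ satisfies (9) with $\Lambda_j=1/(2-j\eta)$ and (1) with constant $2K\Lambda_j$. This holds for $j=0$.

Let $\nu$ be a pinning of $\mu_j$, and let $\nu'\propto\nu(1+\eta B)$ be the corresponding pinning of $\mu_{j+1}$. For a normalizing constant $a_0$,

$$\nu'=a_0\nu+a_0\eta\sum_{S,\sigma}B_S(\sigma)\,\nu(x_S=\sigma)\,\nu(\cdot\mid x_S=\sigma).$$

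This is a mixture of pinnings of $\mu_j$. Let $V(f)$ be the average variance of $f$ within its components. The variance of the component means is at most their mean squared distance from $\mathbb E_\nu f$. By (9), that is at most $a_0\eta\Lambda_j\operatorname{Var}_\nu f\le\eta\Lambda_jV(f)$. Consequently,

$$\operatorname{Var}_{\nu'}f\le(1+\eta\Lambda_j)V(f)\le(\Lambda_{j+1}/\Lambda_j)V(f).$$

Now apply (11) and (1) in each component. The right side of (11) is linear in the distribution, and that of (1) is concave. Both inequalities therefore hold for $\nu'$ with the required constants.

Finally, $\Lambda_N=1$ and $\mu_N\to\pi_\beta$ as $N\to\infty$. □

**Proof of Theorem 1:** Lemmas 1 and 2 give

$$0<\pi(F)=\mathbb E_\pi e^H=\prod_{j=0}^{m-1}\mathbb E_{\pi_{j/m}}e^{H/m}.$$

Every integrand lies in $[1/e,e]$. Polynomially many samples thus estimate all the factors to relative error $\epsilon/(8m)$ with probability at least $0.99$. All pinnings of $\pi$ can be sampled, so the standard self-reduction (Jerrum, Valiant, and Vazirani 1986) estimates $W$.

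By Lemma 4, and since $\pi_\beta\ge e^{-2m}\pi$, the Gibbs sampler for each $\pi_\beta$ mixes in polynomial time. By Lemma 1, the stages transform $\pi_1$ exactly into $\pi(\cdot\mid F)$, in expected polynomial time.

It remains to implement the polynomially many evaluations of $H$ and samples from $P_c$. By Lemma 2 and Chebyshev's inequality, an average of $\lceil m^2/\xi^3\rceil$ estimates is within $\xi$ of $H(x)$ except with probability $\xi$. Errors of size $\xi$ change a Gibbs update by $O(\xi)$ in total variation, and change $e^{H/m}$ by a factor $1\pm O(\xi)$. A sample from $P_c$ is a sample from a pinning of $\pi$, which the Gibbs sampler supplies to any inverse-polynomial accuracy.

Choose these accuracies to be sufficiently small inverse polynomials, and abort a run that exceeds its expected-time bound by a factor $100/\epsilon$. Coupling with the ideal algorithm proves both claims. □

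**Remark:** The correction $G$ is local because it is defined by finitely many resampling steps from a fixed valuation. Long-range correlations under $\pi$ enter only through Definition 1.

For Boolean models, Definition 1 follows from a covariance bound. This is *spectral independence* (Anari, Liu, and Oveis Gharan 2020). A *$(k,d)$-CNF* has exactly $k$ distinct variables in each clause, and each variable occurs in at most $d$ clauses.

**Corollary 1** *Fix $\Delta\ge1$ and $b,\lambda>0$. Consider Boolean models of degree $\Delta$ in which each value of each variable has probability at least $b$ given the others. Suppose that every pinning has a covariance matrix of operator norm at most $\lambda$. There is $\delta>0$ such that GWMC has an FPRAS for all $(k,d)$-CNFs with $d\le\delta(1-b)^{-k/2}/k$.*

**Proof of Corollary 1:** We may take $p=(1-b)^k$ and $D+1\le(\Delta+1)kd$. It remains to bound $K$, for which we recall the argument of Chen, Liu, and Vigoda (2021).

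Fix a pinning and put $\psi(U)=\mathbb E\operatorname{Var}(f\mid x_{[n]\setminus U})$. Let $\phi(s)=\mathbb E\psi(U)$, where $U$ contains each free variable independently with probability $s$. Under any further pinning, summing over the free variables,

$$\sum_i\operatorname{Var}(\mathbb E[f\mid x_i])=\sum_i\frac{\operatorname{Cov}(f,x_i)^2}{\operatorname{Var}x_i}\le\frac{2\lambda}b\operatorname{Var}f.$$

Hence $s\phi'(s)=\mathbb E\sum_{i\in U}(\psi(U)-\psi(U\setminus\{i\}))\le(2\lambda/b)\phi(s)$. Integrating gives $\operatorname{Var}f\le s^{-2\lambda/b}\phi(s)$.

The connected components $J$ of $U$ are conditionally independent, so $\psi(U)\le\sum_J\psi(J)$. Every valuation of $J$ has conditional probability at least $b^{|J|}$. Comparison with the uniform cube therefore gives $\psi(J)\le b^{-|J|}\sum_{i\in J}\psi(\{i\})$. At most $(e\Delta)^{t-1}$ connected sets of size $t$ contain a given variable. Taking $s=b/(2e\Delta)$ yields $\phi(s)\le\mathcal E(f)$, so $K=(2e\Delta/b)^{2\lambda/b}$ suffices. □

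## Tree-Structured Networks

An *$(a,\theta)$-forest* is a Boolean Bayesian network on a rooted forest with at most $a$ children per node. The roots are fair coins. Along each edge $e$, the child equals its parent with probability $(1+\theta_e)/2$, where $|\theta_e|\le\theta$.

**Theorem 2** *Fix an integer $a\ge2$ and a rational $\theta\in(0,1)$.*

1. *If $a\theta^2<1$, there are $\delta,\eta>0$ such that GWMC on $(a,\theta)$-forests has an FPRAS for all $(k,d)$-CNFs with $d\le\delta2^{\eta k}$.*
2. *If $a\theta^2\ge1$, then for every fixed $k\ge3$ it has no FPRAS for $(k,4)$-CNFs, unless NP = RP.*

**Proof of Theorem 2(1):** The degree is at most $a+1$, and the conditional probabilities are bounded below in terms of $a$ and $\theta$. We bound the covariance.

Under any pinning, two adjacent free variables have a joint table $(q_{ij})$ with odds ratio $((1+\theta_e)/(1-\theta_e))^2$. By Cauchy–Schwarz, both variances are at least $(\sqrt{q_{00}q_{11}}+\sqrt{q_{01}q_{10}})^2$. The covariance is $q_{00}q_{11}-q_{01}q_{10}$, so the correlation is at most $\theta$ in absolute value.

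Correlations multiply along a binary Markov chain, and a pinned variable separates its branches. Hence $|\operatorname{Cov}(x_u,x_v)|\le\theta^{\operatorname{dist}(u,v)}$.

Let $P$ be the child-to-parent incidence matrix, so that $\|P\|\le\sqrt a$. The matrix $(\theta^{\operatorname{dist}(u,v)})$ is entrywise at most $\sum_{i,j\ge0}\theta^{i+j}P^i(P^\top)^j$. Its norm is therefore at most $(1-\theta\sqrt a)^{-2}$, and Corollary 1 applies. □

**Proof of Theorem 2(2):** We write values as $\pm1$. We reduce from MAX-CUT on cubic graphs, which is APX-hard (Alimonti and Kann 2000).

*Couplings.* Given variables $x$ and $y$, take the two clauses excluding $x\ne y$, and pad each with $k-2$ private fair coins. Averaging over the coins gives a factor proportional to $e^{Jxy}$, where $e^{-2J}=1-2^{2-k}$. Excluding $x=y$ instead gives $e^{-Jxy}$. A path of $\ell$ such couplings through fresh fair coins, exactly one of them negative, gives a factor proportional to $e^{-\kappa xy}$ with $\tanh\kappa=(\tanh J)^\ell$. Thus $\kappa>0$ can be made arbitrarily small.

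*A gadget.* Take the complete $a$-ary tree of depth $h$ with every $\theta_e=\theta$. For a leaf $u$,

$$\chi:=\sum_{\text{leaves }v\ne u}\theta^{\operatorname{dist}(u,v)}=\sum_{j=1}^h(a-1)a^{j-1}\theta^{2j}\ge h/2.$$

Fix $h$ so that $\chi\tanh J>1$. Take copies of this tree with $M$ leaves in total, where $6\mid M$, and place couplings $J$ on a perfect matching of the leaves. The result is a ferromagnetic Ising model with no field. Let $s$ be its average leaf value.

We use two known facts.

- In such a model with couplings $J_e$, the correlation $\mathbb E[x_ux_v]$ is at least the probability that $u$ and $v$ are connected when edges are kept independently with probabilities $\tanh J_e$. This follows from the random-cluster representation and its comparison inequality (Grimmett 2006, Chapters 1 and 3).
- Suppose a configuration model has bounded degrees whose empirical law converges to that of $X$. If edges are kept with probability $t<1$ and $t\,\mathbb E[X(X-1)]>\mathbb EX>0$, then with high probability there is a component of linear size (Janson 2009).

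Choose the matching uniformly. Percolate the tree edges first, and regard each cluster that contains leaves as a vertex whose half-edges are those leaves. This is a configuration model with $\mathbb E[X(X-1)]/\mathbb EX=\chi$. By the two facts, for all large admissible $M$ some matching has $\mathbb Es^2\ge r_0^2$, where $r_0>0$ is a constant. Fix these matchings.

The functions $M^{-1}\log\mathbb Ee^{tMs}$ are even, convex and 1-Lipschitz in $t$. Pass to a subsequence on which they converge to a function $\Phi$, and put $r=\Phi'(0+)$. By symmetry, $\Pr[s\ge r_0/2]$ is bounded below, so $r\ge r_0/2$. We claim that for each $\zeta\in(0,r)$ there is $c>0$ such that, for large $M$,

$$\Pr[|s|>r+\zeta]\le e^{-cM},\qquad\Pr[|s-r|\le\zeta]=\Pr[|s+r|\le\zeta]\ge e^{-o(M)}. \tag{12}$$

The first bound is Chernoff's inequality at a small $t>0$. For the second, note that $\Phi(t)\ge tr$, whereas

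$$\mathbb Ee^{tMs}\le e^{tM(r-\zeta)}+e^{tM}\Pr[s\ge r-\zeta].$$

So $\liminf M^{-1}\log\Pr[s\ge r-\zeta]\ge-t$ for every $t>0$. Subtracting the first bound proves (12).

Fix $\zeta$. Choose a path coupling with $\kappa\le\min(c,\zeta)$, and then a sufficiently large constant $M$.

*The reduction.* Given a cubic graph on $N$ vertices, take one gadget per vertex. Independently in each gadget, order the leaves uniformly at random and allot one third to each incident edge. For each edge, join the two allotted thirds in order by couplings $-\kappa$. Every variable takes part in at most two couplings, so this is a $(k,4)$-CNF on an $(a,\theta)$-forest.

Up to the $N$th power of a known constant, its weight is $Z=\mathbb Ee^Y$. Here the expectation is over independent gadgets, and $Y=-\kappa\sum xy$ is summed over the joined pairs. For a fixed valuation, the mean of $Y$ over the orders is

$$\bar Y=-\frac{\kappa M}3\sum_{\text{edges }uv}s_us_v.$$

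A transposition changes $Y$ by at most $4\kappa$. Exposing the orders one entry at a time, the Azuma–Hoeffding bound shows that $e^{\pm(Y-\bar Y)}$ has mean at most $e^{8\kappa^2NM}$.

Put $\bar Z=\mathbb Ee^{\bar Y}$. The ratio $Z/\bar Z$ is an average of $e^{Y-\bar Y}$ with weights that do not depend on the orders. Thus both this ratio and, by Jensen's inequality, its reciprocal have mean at most $e^{8\kappa^2NM}$. With probability at least $0.9$,

$$|\log Z-\log\bar Z|\le8\kappa^2NM+\log20.$$

Let $\mathrm{OPT}=\max_{y\in\{\pm1\}^N}(-\sum_{uv}y_uy_v)=2\,\mathrm{maxcut}-3N/2$. Restrict each $s_v$ to be within $\zeta$ of $ry_v$, for an optimal $y$. By (12),

$$\log\bar Z\ge\frac{\kappa M}3\big(r^2\,\mathrm{OPT}-O(\zeta N)\big).$$

Conversely, let $B$ be the number of gadgets with $|s_v|>r+\zeta$. Multilinearity gives $\bar Y\le\frac{\kappa M}3(r+\zeta)^2\mathrm{OPT}+\kappa MB$, and (12) gives $\mathbb Ee^{\kappa MB}\le2^N$. Combining these bounds,

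$$\frac{3\log Z}{\kappa Mr^2}=\mathrm{OPT}\pm O(\zeta N/r^2).$$

The constant $r$ does not depend on $\zeta$, and $\mathrm{maxcut}\ge3N/4$. An FPRAS would therefore approximate the maximum cut value within every fixed ratio in randomized polynomial time. This implies NP = RP. □

On binary trees, the shape that arises from tournaments, the threshold is $\theta=1/\sqrt2$.

## Summary and Future Work

We have shown that counting and sampling at the scale $pD^2\lesssim1$ extend from independent variables to bounded-degree models with linear relaxation time under all evidence. On tree networks with symmetric noise, the resulting range of correlations is the best possible for wide bounded-occurrence CNFs, unless NP = RP. It remains open whether the degree bound can be removed, whether the algorithm can be derandomized, and what the best dependence on $K$ in (2) is.
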